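# A short convergence proof for the inertial projection algorithm for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong and Jiang proved that their inertial projection algorithm converges weakly to a solution of a consistent split equality problem, provided the inertial coefficients are bounded away from 1 and satisfy a summability condition, and the stepsize factors are bounded away from 0 and 1. We give a short proof of the full theorem. Each iterate is replaced by the point at which it would come to rest under inertia alone. These points satisfy a one-step inequality that telescopes, so the usual lemma on second-order difference inequalities is not needed. One of the original assumptions is never used.

**Keywords:** Split equality problem, inertial extrapolation, quasi-Fejér sequence, weak convergence.

**2020 MSC:** 47J25, 65K05, 90C25.

## 1. Introduction

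This note concerns the split equality problem (SEP) of Moudafi [13]. Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, and $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear.

**Problem 1.1.** Find a point of the set
$$\Gamma=\{(x,y)\in C\times Q:\ Ax=By\}.$$

Dong, He and Zhao [9] solved this problem by a projection method whose stepsize requires no knowledge of $\|A\|$ or $\|B\|$. Dong and Jiang [10] added an inertial step and obtained the following method.

**Algorithm 1.2.** Choose $(x_0,y_0),(x_1,y_1)\in H_1\times H_2$. For $k\geqslant1$, take $\alpha_k\geqslant0$ and $\sigma_k\in(0,1)$, and compute
$$\begin{cases}(\bar x_k,\bar y_k)=(x_k,y_k)+\alpha_k(x_k-x_{k-1},\,y_k-y_{k-1}),\\ r_k=A\bar x_k-B\bar y_k,\\ x_{k+1}=P_C(\bar x_k-\gamma_kA^*r_k),\\ y_{k+1}=P_Q(\bar y_k+\gamma_kB^*r_k),\end{cases}\tag{1.1}$$
where $P_C$ and $P_Q$ are the metric projections and
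$$\gamma_k=\frac{\sigma_k\|r_k\|^2}{\max\{\|A^*r_k\|^2,\|B^*r_k\|^2\}}.\tag{1.2}$$

Formula (1.2) is the stepsize of [10], written as one fraction. Its denominator vanishes only when $r_k=0$, because $\|r_k\|^2=\langle\bar x_k,A^*r_k\rangle-\langle\bar y_k,B^*r_k\rangle$. In that case $\gamma_k$ has no effect on (1.1), and we put $\gamma_k=1$.

The main result of [10], Theorem 3.4 there, states that the iterates are asymptotically regular and converge weakly to a point of $\Gamma$, under assumptions recalled in Section 3. Its proof follows the method of Alvarez and Attouch [1, 2], which also underlies the general results of Lorenz and Pock [12] and Combettes and Glaudin [8]. In that method, the squared distance $\varphi_k$ from the iterate to a solution is shown to satisfy
$$\varphi_{k+1}-\varphi_k\leqslant\alpha_k(\varphi_k-\varphi_{k-1})+e_k,\qquad e_k\geqslant 0,\quad\sum_k e_k<\infty.\tag{1.3}$$
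A separate argument on the positive parts of $\varphi_k-\varphi_{k-1}$ then shows that $(\varphi_k)$ converges.

We avoid (1.3) by measuring the distance from an auxiliary point $v_k$. This point is known from convex minimization. It occurs in the analysis of FISTA by Beck and Teboulle [6] (see also [5, Section 2]), and in the analysis of the heavy ball method by Ghadimi, Feyzmahdavian and Johansson [11]. The weights that define it for general $\alpha_k$ are those of Attouch and Cabot [3]. In those works the distance from $v_k$ is combined with values of the objective, and the stepsize is limited by a Lipschitz constant. The observation of this note is that, under the assumptions of [10], the squared distance from $v_k$ to a solution decreases by itself, up to a summable error.

Section 2 rewrites the algorithm in the product space and estimates one projection step. Section 3 proves the convergence theorems, numbered as in [10]. Section 4 compares the argument with the earlier ones.

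## 2. Preliminaries

We quote only the following textbook facts about Hilbert spaces (see [4]).

- **(F1)** The projection onto a nonempty closed convex set is nonexpansive.
- **(F2)** Closed convex sets are weakly closed, and bounded linear operators preserve weak convergence.
- **(F3)** Every bounded sequence has a weak cluster point, that is, a weak limit of a subsequence. If it has only one, it converges weakly to that point.

We use the standard product formulation of the SEP (see, e.g., [15]). In the Hilbert space $H_1\times H_2$, put
$$S=C\times Q,\qquad G(x,y)=Ax-By.$$
Then $P_S(x,y)=(P_Cx,P_Qy)$, $G^*r=(A^*r,-B^*r)$ and $\Gamma=S\cap\ker G$. Write
$$z_k=(x_k,y_k),\qquad \bar z_k=(\bar x_k,\bar y_k),\qquad g_k=\gamma_kG^*r_k.$$
Thus $r_k=G\bar z_k$, and (1.1) becomes
$$\bar z_k=z_k+\alpha_k(z_k-z_{k-1}),\qquad z_{k+1}=P_S(\bar z_k-g_k).\tag{2.1}$$

The next lemma is the usual estimate for a step of Landweber type (compare [7]).

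**Lemma 2.1.** *For every $p\in\Gamma$ and $k\geqslant1$,*
$$\sigma_k\|r_k\|\leqslant\|G\|\,\|g_k\|,\tag{2.2}$$
$$\|z_{k+1}-p\|^2\leqslant\|\bar z_k-p\|^2-(1-\sigma_k)\|g_k\|^2.\tag{2.3}$$

*Proof.* The sum $\|G^*r_k\|^2=\|A^*r_k\|^2+\|B^*r_k\|^2$ lies between the maximum in (1.2) and twice that maximum. Hence
$$\sigma_k\|r_k\|^2\leqslant\gamma_k\|G^*r_k\|^2\leqslant2\sigma_k\|r_k\|^2.$$
The middle term is at most $\|g_k\|\|G\|\|r_k\|$, which gives (2.2). Since $Gp=0$, the right inequality gives
$$2\langle g_k,\bar z_k-p\rangle=2\gamma_k\|r_k\|^2\geqslant\sigma_k^{-1}\|g_k\|^2.$$
By (F1) and $P_Sp=p$,
$$\|z_{k+1}-p\|^2\leqslant\|\bar z_k-p-g_k\|^2\leqslant\|\bar z_k-p\|^2-(\sigma_k^{-1}-1)\|g_k\|^2.$$
This implies (2.3), because $\sigma_k^{-1}-1\geqslant1-\sigma_k$. $\square$

## 3. The main results

In this section $z_k=(x_k,y_k)$ is generated by Algorithm 1.2. The conditions on the inertial coefficients are:

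**(C1)** $0\leqslant\alpha_k\leqslant\alpha$ for all $k$, with a constant $\alpha<1$;

**(C2)** $\sum_{k\geqslant1}\alpha_k\|z_k-z_{k-1}\|^2<\infty$.

**Remark 3.1.**

(1) These are conditions (C1) and (C2) of [10]. That paper also assumes (C3), namely $\alpha_k(\|x_k-x_{k-1}\|+\|y_k-y_{k-1}\|)\to0$. We do not need to assume it. It follows from the other two, since the square of this quantity is at most $2\alpha_k\|z_k-z_{k-1}\|^2$.

(2) The hypothesis $\Gamma\neq\emptyset$ below is tacit in [10], and convergence to a solution is impossible without it.

If the method moved by inertia alone from step $k$ on, its successive displacements would be $\alpha_k(z_k-z_{k-1})$, $\alpha_k\alpha_{k+1}(z_k-z_{k-1})$, and so on. The point $v_k$ in the next proof is the limit of this motion. It is used only in the analysis, so its dependence on later coefficients is harmless, even when they are chosen on-line.

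**Theorem 3.2.** *Suppose that* (C1) *and* (C2) *hold, and let $p\in\Gamma$. Then $(\|z_k-p\|)$ converges, and*
$$\sum_k\|\bar z_k-z_k\|^2<\infty,\qquad\sum_k(1-\sigma_k)\|g_k\|^2<\infty.$$

*Proof.* Define
$$t_k=1+\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots,\qquad v_k=z_k+(t_k-1)(z_k-z_{k-1}).$$
By (C1), $1\leqslant t_k\leqslant1/(1-\alpha)$ and $t_k-1=\alpha_kt_{k+1}$. Therefore
$$v_k=z_k+t_{k+1}(\bar z_k-z_k),\qquad v_{k+1}=z_k+t_{k+1}(z_{k+1}-z_k).\tag{3.1}$$
Moreover, the numbers $\delta_k=t_k(t_k-1)\|z_k-z_{k-1}\|^2$ satisfy
$$\|\bar z_k-z_k\|^2\leqslant\|v_k-z_k\|^2\leqslant\delta_k\leqslant\frac{\alpha_k\|z_k-z_{k-1}\|^2}{(1-\alpha)^2}.\tag{3.2}$$
By (C2), every term in (3.2) is summable in $k$.

Fix $k$, and write $t=t_{k+1}$ and $a=z_k-p$. For any vector $u$,
$$\|a+tu\|^2=t\|a+u\|^2-(t-1)\|a\|^2+t(t-1)\|u\|^2,$$
since both sides equal $\|a\|^2+2t\langle a,u\rangle+t^2\|u\|^2$. Take $u=z_{k+1}-z_k$ and $u=\bar z_k-z_k$, and subtract. By (3.1), (2.3) and $t\geqslant1$,
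$$\begin{aligned}\|v_{k+1}-p\|^2-\|v_k-p\|^2&=t\big(\|z_{k+1}-p\|^2-\|\bar z_k-p\|^2\big)+\delta_{k+1}-t(t-1)\|\bar z_k-z_k\|^2\\&\leqslant-(1-\sigma_k)\|g_k\|^2+\delta_{k+1}.\end{aligned}\tag{3.3}$$
Thus the nonnegative quantity $\|v_k-p\|^2+\sum_{j>k}\delta_j$ drops by at least $(1-\sigma_k)\|g_k\|^2$ at step $k$. It therefore converges, and the drops have a finite sum. Since $\sum_{j>k}\delta_j\to0$ and $\|v_k-z_k\|\to0$, the sequence $(\|z_k-p\|)$ converges too. $\square$

**Theorem 3.3.** *Suppose that $\Gamma\neq\emptyset$, that* (C1) *and* (C2) *hold, and that $\sigma_k\in[\varepsilon,1-\varepsilon]$ for all $k$, with $\varepsilon\in(0,1/2]$. Then the sequences*
$$\|A\bar x_k-B\bar y_k\|,\qquad\|Ax_k-By_k\|,\qquad\|z_{k+1}-z_k\|$$
*are square summable. In particular, they tend to zero.*

*Proof.* By Theorem 3.2, $\|g_k\|$ and $\|\bar z_k-z_k\|$ are square summable. For $k\geqslant2$, the three sequences satisfy
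$$\|r_k\|\leqslant\varepsilon^{-1}\|G\|\|g_k\|,\qquad\|Gz_k\|\leqslant\|r_k\|+\|G\|\|\bar z_k-z_k\|,\qquad\|z_{k+1}-z_k\|\leqslant\|\bar z_k-z_k\|+\|g_k\|.$$
The first bound follows from (2.2), and the second from $r_k=G\bar z_k$. The third follows from (2.1) and (F1), because $z_k=P_Sz_k$. $\square$

**Theorem 3.4.** *Suppose that $\Gamma\neq\emptyset$, that* (C1) *and* (C2) *hold, and that $\sigma_k\in[\varepsilon,1-\varepsilon]$ for all $k$, with $\varepsilon\in(0,1/2]$. Then $(x_k,y_k)$ converges weakly to a point of $\Gamma$. Also, $(x_k)$ and $(y_k)$ are asymptotically regular, that is, $\|x_{k+1}-x_k\|\to0$ and $\|y_{k+1}-y_k\|\to0$.*

*Proof.* Asymptotic regularity is contained in Theorem 3.3. The sequence $(z_k)$ is bounded by Theorem 3.2. Since $z_k\in S$ for $k\geqslant2$ and $Gz_k\to0$, (F2) places all its weak cluster points in $S\cap\ker G=\Gamma$.

We finish with Opial's argument [14]. If $p$ and $q$ are weak cluster points, then
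$$2\langle z_k,p-q\rangle=\|z_k-q\|^2-\|z_k-p\|^2+\|p\|^2-\|q\|^2$$
converges by Theorem 3.2. Taking its limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. The weak convergence now follows from (F3). $\square$

## 4. Comparison with earlier proofs

Table 1 sets the argument beside that of [10].

**Table 1:** The steps of the two proofs.

| Step | Proof in [10] | Present proof |
|---|---|---|
| Convergence of the distances | Inequality (1.3) and the quoted lemma of Alvarez [1] | Telescoping (3.3) |
| Vanishing residuals | A return to the distance inequality, with cases and subsequences according to the larger of $\Vert A^*r_k\Vert$ and $\Vert B^*r_k\Vert$ | The same telescoping sum, with (2.2) |
| Feasibility of cluster points | Normal cone inclusions and closedness of maximal monotone graphs | Weak closedness of $S$ |
| Uniqueness of the cluster point | Opial's argument | Opial's argument |

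Part of this saving is available by standard means. The shortest route we know from the literature is to pass to the product space and then run the Alvarez–Attouch argument, as written out in [12, proof of Theorem 1] or, more generally, in [8, Example 2.5 and Theorem 3.1]. That route also needs Lemma 2.1, the bounds in Theorem 3.3 and Opial's argument. The difference lies in the treatment of inertia, where it takes five steps:

1. Derive the second-order inequality (1.3).
2. Discard the descent term and take positive parts, to get a recursion for $[\varphi_k-\varphi_{k-1}]_+$.
3. Sum that recursion, to show that these positive parts are summable.
4. Subtract their partial sums from $\varphi_k$, to get a monotone sequence.
5. Return to the inequality with the descent term, to show that this term vanishes.

In the proof of Theorem 3.2, the computation corresponding to step 1 already produces the monotone sequence, with the descent term still in place. Steps 2, 3 and 5 disappear, and the only cost is the definition of $v_k$ with its two properties (3.1) and (3.2). The only convergence principle needed for (3.3) is that a nonnegative nonincreasing sequence has a limit.
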